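# The Exact Price of Meeting Dynamic User Utility Demands without Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep learning (DL) based resource allocation (RA) can follow changing user utility demands without retraining if a frozen policy is time-shared, for instance by switching users on and off. The existing guarantee for this approach assumes that the demands can be met in this way, and leaves open which demands these are. We determine the fraction of the capacity region that a frozen policy can guarantee. For every finite set of run-time commands, weighted sums of logarithms are optimal among all increasing quasi-concave training objectives, and their guaranteed fraction is exactly the squared cosine of a spherical covering radius. For on-off control of $N$ users, proportionally fair training guarantees exactly $1/C_N$, where $C_N=\sum_{k=1}^N(\sqrt k-\sqrt{k-1})^2\le 1+\frac14\ln N$, and no permutation-equivariant policy guarantees more. A model-free algorithm attains this fraction with one channel sample per update, even if the demands change at every time instant. In contrast, sum utility training guarantees only $1/N$, and independent user activation only about $2/\sqrt N$. With $L$ priority levels, the optimal fraction for equivariant policies is asymptotically $\tanh(x)/x$, where $x=\ln N/(4L)$.

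**Index Terms**—Deep learning based resource allocation, dynamic utility demands, time-sharing, proportional fairness, capacity region

## I. Introduction

Resource allocation (RA) in interference networks leads to nonconvex problems that must be solved again whenever the channel changes. Deep learning (DL) moves this effort to a training stage, in which a policy learns to map channel measurements to resources [2], [3]. Graph neural networks (GNNs) are a common choice of policy, since they are equivariant under relabeling of the users [4].

User utility demands, such as minimum data rates, can be imposed during training [3], but the policy is then tied to those demands. State-augmented methods [5], [6] instead feed one real dual variable per user to the policy. They follow the max-weight principle [7], which attains the entire capacity region, and they require the policy to solve a weighted problem for a continuum of weight vectors.

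Behmandpoor, Eisen, Patrinos, and Moonen [1] proposed a much narrower interface. Their allocator, ALCOR, trains a policy to maximize the sum utility (SU) of whichever users are active. At run time, it switches users on independently and tunes the activation probabilities. Its convergence theorem assumes a weak Minty inequality, fixed demands within each time window, and the existence of suitable probabilities. The last assumption contains the basic question about this architecture: *which demands can a frozen policy serve, and how should it be trained to serve as many as possible?*

The closest results come from scheduling and multiobjective optimization. Proportional fairness (PF) [8] is known to lose a factor of order $\sqrt N$ in SU when the users have equal maximum utilities [9]. Im, Kulkarni, and Munagala [10] showed that PF with speed $O(\log n)$ is $O(\log n)$-competitive for the flow time of $n$ jobs under packing constraints; see [11] for recent progress. This anticipates the logarithmic order of our on-off guarantee. Their scheduler is unrestricted but does not know the job sizes, whereas here the demands are known and the policy is restricted. Approximate convex Pareto sets [12], [13] and ratio covers [14] describe a region by a few operating points, selected separately for each instance. Without time-sharing, no fixed finite family of objectives gives a constant approximation [15]. To the best of our knowledge, neither the best fixed family under time-sharing nor its exact guarantee was known.

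*Objective:* We seek the training objective and the time-sharing rule that guarantee the largest fraction of the capacity region without retraining, and the value of that fraction.

*Contributions:*

1. For every finite set of commands, the choice of training objectives is reduced exactly to a covering problem on the sphere, and weighted PF is shown to be optimal (Theorem 1).
2. For on-off control, PF guarantees exactly $1/C_N$, which is more than half of the capacity region for $N\le50$. This is optimal among all equivariant policies, however they are trained (Theorem 2).
3. An online algorithm attains these fractions for arbitrarily varying demands, with no Minty condition. Its on-off guarantee degrades continuously with the training error (Theorem 3).
4. SU training and independent activation are each shown to lose a polynomial factor (Theorems 4 and 5). The asymptotic trade-off between on-off control and state augmentation is also determined (Theorem 6).

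## II. System Model

We consider $N\ge2$ users and time instants $t=0,1,\dots$. The channel matrices $H^t$ are independent and identically distributed. A policy, possibly randomized, maps the channel to resources and produces a utility vector $R^t\in\mathbb R_+^N$. The main example is power control in an *interference network*:

$$R_i=\log_2\Big(1+\frac{|h_{ii}|^2p_i}{1+\sum_{j\ne i}|h_{ij}|^2p_j}\Big),\qquad p\in[0,1]^N. \tag{1}$$

The *capacity region* $\Lambda\subset\mathbb R_+^N$ consists of the vectors dominated by the expected utility vector of some policy. These are the demands that could be met with unlimited retraining.

A *network* is any model whose region is compact, convex, and downward closed in $\mathbb R^N_+$, and contains a positive vector. Every such set occurs, for example when the channel is constant and the resource is the operating point itself. A user that is switched off receives nothing and does not harm the others. Hence an active set $S\subseteq[N]$ has the region $\Lambda_S=\{r\in\Lambda: r_i=0\text{ for } i\notin S\}$.

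## III. Proposed Method

### A. Problem statement

At each time instant, a controller sends the frozen policy a *command* $c$ from a finite set. The command has a nonempty active set $S_c$ and yields an expected utility vector $U(c)\in\Lambda_{S_c}$. In *on-off control*, as in [1], the commands are the active sets themselves.

**Definition 1 (efficiency).** The time-sharing region $\mathcal T$ consists of the nonnegative vectors dominated by a convex combination of the $U(c)$. The efficiency of a policy on a network is the largest $\rho$ such that $\rho\Lambda\subseteq\mathcal T$.

If commands are chosen without seeing the current channel, the expected time average of the utilities always lies in $\mathcal T$. By the separating hyperplane theorem, the efficiency equals

$$\min_{q\ge0,\ q\ne0}\ \frac{\max_c\langle q,U(c)\rangle}{\max_{r\in\Lambda}\langle q,r\rangle}. \tag{2}$$

**Definition 2 (design).** A design assigns to each command a training objective $W_c$, which is a function of the expected utilities of the users in $S_c$. It depends on neither the network nor the demands. The policy is *exactly trained* if $U(c)$ maximizes $W_c$ over $\Lambda_{S_c}$ for every $c$. The efficiency of the design is the infimum of (2) over all networks and exactly trained policies.

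**Training problem:** Find the design with the largest efficiency.

**Time-sharing problem:** Attain this efficiency online for time-varying demands $u^t\in\mathbb R^N_+$, without knowing $\Lambda$ or the vectors $U(c)$.

**Assumption 1 (basic assumptions).**

1. Each $W_c$ takes values in $[-\infty,\infty)$, is upper semicontinuous and quasi-concave, and satisfies $W_c(r')>W_c(r)$ whenever $r_i'>r_i$ for all $i\in S_c$.
2. The demand $u^t$ is known at time $t$. It may depend arbitrarily on the past, but not on $H^t$. Moreover, $\|u^t-R^t\|\le M$ for a constant $M$.

The first item covers weighted SU, $\alpha$-fairness [16], max-min fairness, and the penalized rewards used as benchmarks in [1]. The second is needed only for the online results.

### B. Unconstrained resource allocation

A *codebook* $V=(v_c)$ assigns to each command a nonnegative unit vector supported in $S_c$. Its *logarithmic design* is

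$$W_c(r)=\sum_{i:\,v_{c,i}>0}v_{c,i}^2\ln r_i. \tag{3}$$

Note that the logarithm is applied after averaging over the channel. Define

$$\Gamma(V)=\min_{y\ge0,\ \|y\|=1}\ \max_c\ \langle y,v_c\rangle^2 .$$

This is the squared cosine of the angular radius with which $V$ covers the nonnegative part of the unit sphere. Let $\mathbb B$ be the nonnegative part of the unit ball.

**Theorem 1 (optimal training objectives).** *Fix the commands and their active sets.*

1. *The logarithmic design of a codebook $V$ has efficiency exactly $\Gamma(V)$.*
2. *In any design satisfying Assumption 1, each $W_c$ has a unique maximizer $v_c$ over $\mathbb B_{S_c}$. These vectors form a codebook $V$, and the design has efficiency at most $\Gamma(V)$.*

*Consequently, the optimal efficiency is $\max_V\Gamma(V)$, and a logarithmic design attains it.*

All proofs are in Appendix B. The converse uses a ball with one protruding corner, placed so that none of the objectives detects it. Its channel is constant, so a channel-aware controller would not help.

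**Corollary 1 (bits per user).** *With $2^{bN}$ commands, where $b$ is a positive integer and all $S_c=[N]$, the optimal efficiency $\rho^\star$ satisfies*

$$4^{-(b+1)N/(N-1)}\le1-\rho^\star\le \frac{4}{(2^b-1)^2}.$$

### C. Time-sharing

For on-off control, take the codewords $v_S=\mathbf 1_S/\sqrt{|S|}$. Then (3) amounts to maximizing $\sum_{i\in S}\ln r_i$, which we call the *PF design*. Put

$$a_k=\sqrt k-\sqrt{k-1},\qquad C_N=\sum_{k=1}^Na_k^2 .$$

Since $a_k=\int_{k-1}^k\frac{dt}{2\sqrt t}$, we have $\frac1{4k}\le a_k^2\le\frac14\ln\frac k{k-1}$ for $k\ge2$. Therefore $\frac14\ln N\le C_N\le1+\frac14\ln N$.

An on-off policy is *anonymous* if it gives all active users the same expected utility whenever the network is invariant under permutations of the users. Permutation-equivariant policies, including GNNs, are anonymous. So is the exactly trained PF policy, because the maximizer of its objective is unique.

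**Theorem 2 (on-off control).**

1. *The PF design has efficiency exactly $1/C_N$.*
2. *There is an interference network (1) on which every anonymous policy has efficiency at most $1/C_N$.*
3. *Every design $W_S(r)=\sum_{i\in S}\psi_i(r_i)$ with upper semicontinuous, concave, strictly increasing $\psi_i$ has efficiency at most $1.2/C_N$, even if the $\psi_i$ differ between users.*

**Remark 1.** The converse needs some restriction, because a policy could read the on-off pattern as a binary code for a weight vector. Appendix B gives such a design with efficiency at least $m/(m+N)$, where $m=\lfloor N/5\rfloor$. This guarantee is below $1/C_N$ for all $N<e^{20}$.

### D. Algorithm

Algorithm 1 keeps a deficit for each user, as max-weight scheduling does [7]. It selects the codeword best aligned with the geometric means of deficit and demand.

---

**Algorithm 1** Square-root time-sharing

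**Input** codebook $V$, margin $\sigma\in[0,M]$

**Initialize** $q^0=0$

**Repeat** $t=0,1,\dots$

1. Set $y_i=\sqrt{q_i^t(u_i^t+\sigma)}$ for all $i$.
2. Choose a command $c$ that maximizes $\langle y,v_c\rangle$.
3. Run the frozen policy with command $c$ and measure $R^t$.
4. Set $q^{t+1}=\max\{0,\ q^t+u^t-R^t\}$.

---

For on-off control, step 2 is a sort. Order the users so that $y_{(1)}\ge\dots\ge y_{(N)}$, and activate the first $k$, where $k$ maximizes $(y_{(1)}+\dots+y_{(k)})/\sqrt k$. The algorithm needs no stepsize, no batches, and no restart when the demands change.

### E. Distributed variant

The distributed version of ALCOR exchanges a single maximum among the users. The same exchange suffices here if the users also share a random seed. Fix $\delta\in(0,1)$, let $x_i=y_i^2/\max_jy_j^2$, and set

$$\kappa_i=1+\frac{\ln x_i}{2+\ln(N/\delta)}\quad\text{if } x_i\ge\frac\delta N,\qquad \kappa_i=0\quad\text{otherwise}. \tag{4}$$

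In place of step 2, a single number $\zeta$, common to all users, is drawn uniformly from $[0,1]$. User $i$ is active if $\zeta\le\kappa_i$. If $y=0$, all users are active.

### F. Convergence study

A trained neural network is not an exact maximizer. We call an on-off policy *$\varepsilon$-accurate* if, for every nonempty $S$,

$$\sum_{i\in S}\ln U_i(S)\ge\max_{r\in\Lambda}\sum_{i\in S}\ln r_i-\varepsilon|S|. \tag{5}$$

Define

$$\eta(\varepsilon)=\sup_{\omega>0}\ \frac{2\omega-\ln(1+\omega)}4\Big[\Big(1+\frac1\omega\Big)e^{\frac1{1+\omega}-\varepsilon}-1\Big].$$

Letting $\omega\to0$ shows that $\eta(\varepsilon)\ge e^{1-\varepsilon}/4$. At $\varepsilon=0$, the expression tends to $1$ as $\omega\to\infty$, so the loss due to training error vanishes as $\varepsilon\to0$.

The *shortfall* on a time window is the vector

$$D(t_0,t_1)=\max\Big\{0,\ \sum_{t=t_0}^{t_1-1}(u^t-R^t)\Big\}.$$

**Theorem 3 (dynamic demands).** *Consider Algorithm 1 in one of the following cases:*

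- *an exactly trained logarithmic design, with $\rho=\Gamma(V)>0$;*
- *the on-off codebook and an $\varepsilon$-accurate policy, with $\rho=\eta(\varepsilon)/C_N$;*
- *the variant (4) and an exactly trained PF design, with $\rho=4(1-\delta)/(2+\ln(N/\delta))$.*

*Suppose that $u^t+\sigma\mathbf 1\in\rho\Lambda$ for all $t$. Then $\mathbb E\|D(0,T)\|\le M\sqrt T$. If $\sigma>0$, then for every fixed window and every $z>0$,*

$$\Pr\big(\|D(t_0,t_1)\|\ge z\big)\le\frac{32M^2}{\sigma^2}\exp\Big(-\frac{\sigma z}{4M^2}\Big).$$

The average violation is thus $O(1/\sqrt T)$ up to the boundary of $\rho\Lambda$. With a margin, it is $O(1/T)$ on each window of length $T$. For $\delta=1/\ln N$, the distributed variant has $\rho=(1-o(1))/C_N$.

## IV. Performance Comparison

This section compares the proposed scheme analytically with other choices of training objective, activation rule, and interface.

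### A. Sum utility training

Serving one user at a time has efficiency $1/N$. In the worst case, SU training does no better, even with any finite collection of weight vectors.

**Theorem 4.** *Let $\alpha\ge0$ and $\alpha\ne1$. Every design*

$$W_c(r)=\sum_{i\in S_c}w_{c,i}\frac{r_i^{1-\alpha}}{1-\alpha},\qquad w_{c,i}>0,$$

*has efficiency at most $1/N$, even over interference networks (1) with constant channels.*

The objective of [1] is the case $\alpha=0$ with equal weights. The proof uses very unequal direct gains, so the theorem does not conflict with good performance on homogeneous networks.

### B. Independent activation

In [1], user $i$ is active independently with probability $\kappa_i$. Let $\bar U(\kappa)$ be the resulting expected utility vector, with $U(\emptyset)=0$. The *independent efficiency* is the largest $\rho$ such that every $u\in\rho\Lambda$ satisfies $u\le\bar U(\kappa)$ for some $\kappa$.

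**Theorem 5.**

1. *The exactly trained PF policy has independent efficiency at least $\rho_N=2/(1+\sqrt N)$ on every network.*
2. *For this policy, a constant positive demand $u\in\rho_N\Lambda$, and any $\gamma>0$, the iteration*
$$\kappa_i^t=\frac{1+\lambda_i^t}{\max_j(1+\lambda_j^t)},\qquad\lambda^{t+1}=\max\{0,\lambda^t+\gamma(u-R^t)\},\qquad\lambda^0=0,$$
*satisfies $\mathbb E\|D(0,T)\|=O(\sqrt T)$.*
3. *There is an interference network on which every anonymous policy has independent efficiency at most $2/\sqrt N$.*

The iteration in item 2 is the simple update that [1] mentions without a guarantee. Table I compares the three schemes.

**Table I.** Guaranteed fraction of the capacity region (rounded).

| Training | Activation | Fraction | $N=5$ | $N=20$ | $N=50$ | $N=1000$ |
|---|---|---|---|---|---|---|
| SU | best possible | $1/N$ | 0.20 | 0.05 | 0.02 | 0.001 |
| PF | independent | $2/(1+\sqrt N)$ | 0.62 | 0.37 | 0.25 | 0.06 |
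| PF | Algorithm 1 | $1/C_N$ | 0.71 | 0.57 | 0.51 | 0.37 |

### C. Priority levels

Now let a command give each user a label in $\{0,1,\dots,L\}$, where $0$ means off. Anonymity means that, on a permutation-invariant network, users with the same label obtain the same expected utility. On-off control is the case $L=1$, and state augmentation corresponds to $L\to\infty$.

**Theorem 6.** *Let $x=\ln N/(4L)$. As $N\to\infty$, uniformly in $L\ge1$, the largest efficiency that anonymous policies can guarantee on all networks is*

$$(1+o(1))\,\frac{\tanh x}{x}.$$

*It is attained by a logarithmic design whose weights form a geometric sequence in the label. The converse holds on an interference network.*

For large $N$, a small loss $\delta$ therefore requires about $\ln N/\sqrt{48\delta}$ levels. Compared with Corollary 1, anonymity costs $\log_2\ln N+O(1)$ additional bits per user.

## V. Conclusion and Future Directions

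The worst-case cost of meeting utility demands with a frozen policy is a spherical covering radius, and logarithmic objectives minimize it. For on-off control, replacing SU by PF and coordinating the activations raises the guaranteed fraction from $1/N$ to $1/C_N$.

The results take the training error (5) as given. They do not bound the neural network size or the number of samples needed to make it small for every active set. Such bounds, and an experimental evaluation of Algorithm 1, remain for future work.

## Appendix A

### A. Notation

Norms are Euclidean unless indicated otherwise. Inequalities and maxima of vectors are taken elementwise. We write $y(S)=\sum_{i\in S}y_i$ and $a=(a_1,\dots,a_N)$.

### B. Preliminary lemmas

The first lemma combines the optimality condition of PF [8] with the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $U$ maximize (3) over $\Lambda_{S_c}$, and write $v=v_c$. For $q\ge0$, $r\in\Lambda$, and $y_i=\sqrt{q_ir_i}$, we have $\langle q,U\rangle\ge\langle y,v\rangle^2$.*

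*Proof.* All sums are over the support of $v$, where $U_i>0$. The restriction of $r$ to $S_c$ lies in $\Lambda_{S_c}$. The derivative of the objective at $U$ toward this point is nonpositive, so $\sum_iv_i^2r_i/U_i\le1$. Hence

$$\Big(\sum_iv_i\sqrt{q_ir_i}\Big)^2\le\Big(\sum_iq_iU_i\Big)\Big(\sum_i\frac{v_i^2r_i}{U_i}\Big)\le\langle q,U\rangle.\qquad\blacksquare$$

Logarithmic estimates of the following kind are known from the study of discrete matrix norms [17], [18]. We include a proof of the form needed here.

**Lemma 2.** *For $y\ge0$, we have $\max_Sy(S)^2/|S|\ge\|y\|^2/C_N$, with equality for $y=a$.*

*Proof.* Sort $y$ in decreasing order, set $y_{N+1}=0$, and let $m=\max_Sy(S)/\sqrt{|S|}$. Summation by parts gives

$$\|y\|^2=\sum_k(y_k-y_{k+1})\,y([k])\le m\sum_k(y_k-y_{k+1})\sqrt k=m\langle y,a\rangle\le m\|y\|\sqrt{C_N}.$$

For $y=a$, we have $m=1$. $\blacksquare$

**Lemma 3 (inexact training).** *Let the policy be $\varepsilon$-accurate, let $q,r,y$ be as in Lemma 1, and let $S$ maximize $y(S)^2/|S|$. Then $\langle q,U(S)\rangle\ge\eta(\varepsilon)\,y(S)^2/|S|$.*

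*Proof.* Assume $y\ne0$, so that $y_i>0$ on $S$. Put $k=|S|$ and scale $q$ so that $y(S)=k$. By the choice of $S$, any $j$ entries of $y$ sum to at most $\sqrt{jk}$. Thus $(y_i)_{i\in S}$ is majorized by $(\sqrt k\,a_j)_{j\le k}$. The number $\sqrt k\,a_j$ is the mean of $1/(2\sqrt t)$ on $[(j-1)/k,j/k]$. For concave $\varphi$, the inequalities of Karamata and Jensen therefore give

$$\frac1k\sum_{i\in S}\varphi(y_i)\ge\int_0^1\varphi\Big(\frac1{2\sqrt t}\Big)dt. \tag{6}$$

Fix $\omega>0$ and put $J=\ln(1+\frac1\omega)+\frac1{1+\omega}$ and $s=e^{J-\varepsilon}-1$. It suffices to treat $s>0$. Let $w_i=U_i(S)/(sr_i)$ for $i\in S$. Applying (5) to the point $(U(S)+sr)/(1+s)\in\Lambda$ gives

$$\frac1k\sum_{i\in S}\ln\Big(1+\frac1{w_i}\Big)\le\varepsilon+\ln(1+s)=J. \tag{7}$$

Let $\mu=\omega(1+\omega)/4$ and $\varphi(z)=\min_{w>0}\{z^2w+\mu\ln(1+1/w)\}$ for $z>0$. The minimizer satisfies $w(1+w)=\mu/z^2$, so it decreases in $z$. Hence $\varphi'(z)=2zw=2\sqrt{\mu w/(1+w)}$ decreases, and $\varphi$ is concave.

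At $z=1/(2\sqrt t)$, we have $t=w(1+w)/(\omega(1+\omega))$. Substitution and integration by parts give

$$\int_0^1\frac w{4t}\,dt=\frac14\int_0^\omega\frac{1+2w}{1+w}\,dw=\frac{2\omega-\ln(1+\omega)}4,\qquad\int_0^1\ln\Big(1+\frac1w\Big)dt=J.$$

Since $y_i^2w_i\ge\varphi(y_i)-\mu\ln(1+1/w_i)$, inequalities (6) and (7) yield

$$\langle q,U(S)\rangle=s\sum_{i\in S}y_i^2w_i\ge sk\,\frac{2\omega-\ln(1+\omega)}4 .$$

Here $k=y(S)^2/|S|$. Take the supremum over $\omega$. $\blacksquare$

The last lemma realizes the random connectivity model of [19] within (1).

**Lemma 4.** *Let $A\subseteq[N]$ be a random set with a permutation-invariant law, and let $f(k)=\Pr(A\cap[k]\ne\emptyset)$. In (1), take $|h_{ii}|^2=\mathbf 1\{i\in A\}$ and $|h_{ij}|^2=2$ for $i\ne j$. Then every $r\in\Lambda$ satisfies $r(S)\le f(|S|)$ for all $S$, and $(f(k)-f(k-1))_{k\in[N]}\in\Lambda$.*

*Proof.* If $P=\sum_ip_i>0$, then

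$$2^{-R_i}\ge1-\frac{p_i}{1+2P-p_i}\ge1-\frac{p_i}{2P}.$$

The product of the right-hand sides is at least $1/2$, so $\sum_iR_i\le1$. Users outside $A$ have rate zero, which proves the first claim. For the second, let only the lowest-numbered user in $A$ transmit, at full power. $\blacksquare$

## Appendix B

### A. Proof of Theorem 1 and Corollary 1

*Item 2.* By upper semicontinuity, $W_c$ attains a maximum $m_c$ on $\mathbb B_{S_c}$. By monotonicity,

$$W_c(p)<m_c\quad\text{for all } p\in\mathbb B_{S_c}\text{ with }\|p\|<1. \tag{8}$$

Thus maximizers have unit norm. The midpoint of two distinct maximizers would be a maximizer by quasi-concavity, contradicting (8). So $v_c$ is unique.

Let $y$ attain the minimum in $\Gamma=\Gamma(V)$, and fix $s>0$ with $s\sqrt\Gamma<1$. Consider

$$\Lambda=\operatorname{conv}\big(\mathbb B\cup\{r:0\le r\le sy\}\big).$$

This set is compact and convex and contains a positive vector. It is downward closed, because both generating sets are preserved when coordinates are multiplied by numbers in $[0,1]$.

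On the box, $\langle v_c,r\rangle\le s\sqrt\Gamma<1$. On $\mathbb B$, $\langle v_c,r\rangle\le1$, with equality only at $v_c$. Hence $\langle v_c,r\rangle<1$ for every $r\in\Lambda_{S_c}\setminus\{v_c\}$. For such an $r$ and small $\tau>0$, the point $p=v_c+\tau(r-v_c)$ satisfies

$$\|p\|^2=1-2\tau(1-\langle v_c,r\rangle)+\tau^2\|r-v_c\|^2<1.$$

By (8) and quasi-concavity, $m_c>W_c(p)\ge\min\{m_c,W_c(r)\}$, so $W_c(r)<m_c$.

The exactly trained policy on $\Lambda$ therefore has $U(c)=v_c$ for every $c$. Taking $q=y$ and $r=sy$ in (2) bounds its efficiency by $\sqrt\Gamma/s$. Let $s$ increase to $1/\sqrt\Gamma$, or to infinity if $\Gamma=0$.

*Item 1.* For $q\ge0$, $r\in\Lambda$, and $y_i=\sqrt{q_ir_i}$, Lemma 1 gives

$$\max_c\langle q,U(c)\rangle\ge\max_c\langle y,v_c\rangle^2\ge\Gamma(V)\|y\|^2=\Gamma(V)\langle q,r\rangle.$$

By (2), the efficiency is at least $\Gamma(V)$. By Gibbs' inequality, the maximizer of (3) over $\mathbb B_{S_c}$ is $v_c$, so item 2 gives the reverse inequality. The maximum over $V$ exists by continuity and compactness. $\blacksquare$

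*Corollary 1.* Write $\Gamma(V)=\cos^2\phi$ with $\phi\in[0,\pi/2]$. The caps of angular radius $\phi$ around the codewords cover at least a fraction $2^{-N}$ of the sphere. The convex hull of each cap lies in a ball of radius $\sin\phi$. Surface area is monotone under inclusion of convex bodies, so each cap covers a fraction at most $\sin^{N-1}\phi$. Thus $2^{bN}\sin^{N-1}\phi\ge2^{-N}$, which is the lower bound.

For the upper bound, take a maximal $\delta$-separated set of nonnegative unit vectors, with $\delta=2/(2^b-1)$. Comparing volumes shows that it has at most $(1+2/\delta)^N=2^{bN}$ points. Every nonnegative unit vector is within distance $\delta$ of one of them, so $\sin\phi\le\delta$. $\blacksquare$

### B. Proof of Theorem 2 and Remark 1

*Item 1* follows from Theorem 1 and Lemma 2.

*Item 2.* We treat $L$ priority levels at once. Give each nonempty $A\subseteq[N]$ the probability

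$$\frac1{2\sqrt{\pi N}}\int_0^\infty(1-e^{-t})^{|A|}e^{-t(N-|A|)}\,t^{-3/2}\,dt .$$

Since $\int_0^\infty(1-e^{-kt})t^{-3/2}dt=2\sqrt{\pi k}$, these numbers sum to one and $f(k)=\sqrt{k/N}$. Consider the network of Lemma 4, and measure utilities in units of $1/\sqrt N$. Then $a\in\Lambda$, and $r(S)\le\sqrt{|S|}$ for all $r\in\Lambda$.

For any command, an anonymous policy yields a vector $U$ with at most $L$ distinct positive entries. Sorting $U$ in decreasing order can only increase $\langle a,U\rangle$. Its positive entries are then constant on blocks $I_j=(n_{j-1},n_j]$, where $0=n_0<\dots<n_m\le N$ and $m\le L$.

The mean of $a$ on $I_j$ is $1/(\sqrt{n_j}+\sqrt{n_{j-1}})$, which decreases in $j$. The first $n_j$ entries of $U$ sum to at most $\sqrt{n_j}$. For $U\ne0$, summation by parts gives

$$\langle a,U\rangle\le\sum_{j=1}^m\frac{\sqrt{n_j}-\sqrt{n_{j-1}}}{\sqrt{n_j}+\sqrt{n_{j-1}}}=1+\sum_{j=2}^m\tanh\Big(\frac14\ln\frac{n_j}{n_{j-1}}\Big).$$

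The arguments of $\tanh$ sum to at most $\frac14\ln N=Lx$, and $\tanh$ is increasing and concave on $\mathbb R_+$. Taking $q=r=a$ in (2), the efficiency is at most

$$\frac{\min\{L,\ 1+L\tanh x\}}{C_N}. \tag{9}$$

For $L=1$, this is $1/C_N$.

*Item 3.* For $\mu>0$, let $z_i(\mu)$ be the unique maximizer of $\psi_i(z)-\mu z^2/2$ over $z\ge0$. It is continuous and nonincreasing in $\mu$, with limits $\infty$ and $0$. For each $S$, choose $\mu_S$ such that $\sum_{i\in S}z_i(\mu_S)^2=1$. The restriction of $z(\mu_S)$ to $S$ then maximizes $W_S$ over $\mathbb B_S$, so it is the codeword $v_S$ of Theorem 1.

Let $\mu_i(\beta)=\max\{\mu:z_i(\mu)\ge\beta\}$. Renumber the users as follows: for $k=N,N-1,\dots,1$, give the number $k$ to a remaining user with the largest $\mu_i(2a_k)$.

Fix $S$ and write $z=z(\mu_S)$. Then

$$\langle a,v_S\rangle=\frac12+\sum_{i\in S}\Big(a_iz_i-\frac{z_i^2}2\Big).$$

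Let $k$ be the largest index in $[N]$ with $z_k<2a_k$, or $k=0$ if there is none. The terms with $i>k$ are nonpositive. If $k\le1$, it follows that $\langle a,v_S\rangle\le1$.

If $k\ge2$, put $\beta=2a_k$. For $i\le k$, we have $\mu_S>\mu_k(\beta)\ge\mu_i(\beta)$, so $z_i<\beta$. The function $h(s)=\max_{0\le z\le\beta}(sz-z^2/2)$ is convex and nonnegative. With $t_0=1/(4\beta^2)\le k$, Jensen's inequality gives

$$\sum_{i\le k}h(a_i)\le\int_0^{t_0}\Big(\frac\beta{2\sqrt t}-\frac{\beta^2}2\Big)dt+\int_{t_0}^k\frac{dt}{8t}=\frac38+\frac18\ln(16ka_k^2).$$

Since $ka_k^2=(1+\sqrt{1-1/k})^{-2}<0.344$, we obtain $\langle a,v_S\rangle<1.09$. Taking $y=a/\|a\|$ shows that $\Gamma(V)\le1.09^2/C_N<1.2/C_N$, and Theorem 1 applies. $\blacksquare$

*Remark 1.* Let $N\ge5$. The number of vectors $\theta\in\mathbb Z_+^N$ with sum $m$ is at most

$$\binom{N+m}m\le6^m(6/5)^N\le2^{N-m},$$

because $1.2\cdot12^{1/5}<2$. The support of each $\theta$ has at least $2^{N-m}$ supersets. The codewords $\sqrt{\theta/m}$ can therefore be assigned greedily to distinct active sets containing their supports. The other active sets receive arbitrary codewords.

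Given a unit vector $y\ge0$, let $\theta$ be multinomial with $m$ trials and probabilities $y_i^2$. Hölder's inequality gives $\mathbb E\sqrt{\theta_i}\ge(\mathbb E\theta_i)^{3/2}/(\mathbb E\theta_i^2)^{1/2}$ when $y_i>0$. Together with Jensen's inequality,

$$\mathbb E\big\langle y,\sqrt{\theta/m}\big\rangle\ge\sum_{i:\,y_i>0}y_i^2\Big(1+\frac1{my_i^2}\Big)^{-1/2}\ge\Big(1+\frac Nm\Big)^{-1/2}.$$

Hence $\Gamma(V)\ge m/(m+N)$. $\blacksquare$

### C. Proof of Theorem 3

Let $\mathbb E_t$ denote expectation given the past and $u^t$. Put $r=(u^t+\sigma\mathbf 1)/\rho\in\Lambda$. The selection rules are invariant under scaling of $y$, so we may take $y_i=\sqrt{q_i^tr_i}$. We claim that

$$\mathbb E_t\langle q^t,R^t\rangle\ge\rho\|y\|^2=\langle q^t,u^t\rangle+\sigma\|q^t\|_1. \tag{10}$$

In the first case, this is Lemma 1. In the second, it follows from Lemmas 2 and 3.

In the third case, by Lemma 1, it suffices to show that $\mathbb E_t[y(S)^2/|S|]\ge\rho\|y\|^2$ for $y\neq0$. Normalize $\max_iy_i=1$, and put $\tau_0=\sqrt{\delta/N}$ and $G=1+\ln(1/\tau_0)$. Rule (4) selects $S=\{i:y_i\ge\tau\}$, where $\tau$ has mass $1/G$ at $\tau_0$ and density $1/(G\tau)$ on $(\tau_0,1]$. Completing the square gives

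$$\frac{y(S)^2}{|S|}\ge4\tau\sum_{i\in S}(y_i-\tau).$$

In expectation, a user with $y_i\ge\tau_0$ contributes

$$\frac1G\Big[4\tau_0(y_i-\tau_0)+\int_{\tau_0}^{y_i}4(y_i-\tau)\,d\tau\Big]=\frac2G(y_i^2-\tau_0^2),$$

and the other users contribute zero. The total is at least $\frac2G(\|y\|^2-\delta)\ge\rho\|y\|^2$. This proves (10).

The rest is a standard drift argument [7], [20]. By step 4 and (10),

$$\mathbb E_t\|q^{t+1}\|^2\le\|q^t\|^2-2\sigma\|q^t\|+M^2. \tag{11}$$

Step 4 also gives $D(t_0,t_1)\le q^{t_1}$. Summing (11) yields $\mathbb E\|q^T\|^2\le M^2T$, which proves the first bound.

Now let $\sigma>0$, $\vartheta=\sigma/(4M^2)$, and $\Delta=\|q^{t+1}\|-\|q^t\|$, so that $|\Delta|\le M$. If $\|q^t\|\ge M^2/\sigma$, the right-hand side of (11) is at most $(\|q^t\|-\sigma/2)^2$. Hence $\mathbb E_t\Delta\le-\sigma/2$, and

$$\mathbb E_te^{\vartheta\Delta}\le1-\frac{\vartheta\sigma}2+\vartheta^2M^2=1-\frac{\sigma^2}{16M^2}.$$

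Otherwise, $e^{\vartheta\|q^{t+1}\|}\le e^{1/2}<2$. Therefore

$$\mathbb Ee^{\vartheta\|q^{t+1}\|}\le\Big(1-\frac{\sigma^2}{16M^2}\Big)\mathbb Ee^{\vartheta\|q^t\|}+2.$$

By induction, $\mathbb Ee^{\vartheta\|q^t\|}\le32M^2/\sigma^2$ for all $t$. Markov's inequality completes the proof. $\blacksquare$

### D. Proof of Theorem 4

Take all cross gains $|h_{ij}|^2$ equal to $\nu\in(0,1/N]$, and direct gains $|h_{ii}|^2=g_i\in(0,1]$. Let $d_i=\log_2(1+g_i)$. Since $\alpha\ne1$, for any $\delta\in(0,1)$ the gains can be chosen so that $d_{i+1}^{1-\alpha}=\delta\,d_i^{1-\alpha}$. We use the normalized rates $z_i=R_i/d_i\in[0,1]$.

Fix a user $m$ and let $P=\sum_{j\ne m}p_j$. From $g/2\le\ln(1+g)\le g$ on $[0,1]$ and concavity of the logarithm,

$$z_j\le2p_j,\qquad1-z_m\ge\frac{\nu P}{(1+g_m)(1+\nu P)}\ge\frac{\nu P}4 .$$

Consequently,

$$z_m+\frac\nu8\sum_{j\ne m}z_j\le1. \tag{12}$$

This inequality is linear with positive coefficients, so it holds on the whole normalized capacity region.

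Up to a positive factor, $W_c=\sum_{i\in S_c}w_{c,i}\delta^i\psi(z_i)$, where $\psi(z)=z^{1-\alpha}/(1-\alpha)$. Let $z$ be a maximizer and $m=\min S_c$. For fixed $s\in(0,1)$, compare $z$ with the point $(1-s)\mathbf 1_{\{m\}}+\frac sN\mathbf 1_{S_c}$, which is feasible by time division. This gives $\psi(z_m)\ge\psi(1-s)-O(\delta)$.

Since $s$ is arbitrary, $z_m\to1$ as $\delta\to0$, and (12) gives $\sum_iz_i\to1$. This holds for each of the finitely many commands. On the other hand, full power for all users gives $z_i\ge1/(1+N\nu)$ for every $i$, by concavity. With $q_i=1/d_i$ in (2), the efficiency is at most $(1+N\nu)(1+o(1))/N$. Let $\delta\to0$ and then $\nu\to0$. $\blacksquare$

### E. Proof of Theorem 5

*Item 1.* Let $u=\rho_Nr$ with $0\ne r\in\Lambda$. Keep the users with $u_i=0$ switched off, and omit them from all sums. If $\max_i\kappa_i=1$, then

$$\sum_i(\kappa_i^2-\rho_N\kappa_i)\ge1-\rho_N-(N-1)\rho_N^2/4=0.$$

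Apply Lemma 1 with $q_i=\kappa_i^2/r_i$, followed by the Cauchy–Schwarz inequality over the random set $S$:

$$\sum_i\frac{\kappa_i^2\bar U_i(\kappa)}{r_i}\ge\mathbb E\frac{\kappa(S)^2}{|S|}\ge\frac{(\sum_i\kappa_i^2)^2}{\sum_i\kappa_i}\ge\rho_N\sum_i\kappa_i^2 .$$

Equivalently,

$$\sum_i\frac{\kappa_i^2}{u_i}\big(u_i-\bar U_i(\kappa)\big)\le0. \tag{13}$$

On the probability simplex, define the closed sets $K_i=\{w:\bar U_i(w/\max_jw_j)\ge u_i\}$. By (13), every $w$ lies in some $K_i$ with $w_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this property have a common point. That point gives the required $\kappa$.

*Item 2.* There is a constant $K$, depending only on $\gamma M$, such that for $\lambda\ge0$ and $|d|\le\gamma M$,

$$(1+\max\{0,\lambda+d\})^3\le(1+\lambda)^3+3(1+\lambda)^2d+K(1+\lambda).$$

If $\lambda+d\ge0$, this follows by expanding the cube. Otherwise $\lambda\le\gamma M$, and all terms are bounded.

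Let $\Phi_t=\mathbb E\sum_i(1+\lambda_i^t)^3/u_i$. By (13), the terms linear in $d$ have a nonpositive conditional mean in total. Hölder's inequality then gives $\Phi_{t+1}\le\Phi_t+K'\Phi_t^{1/3}$, with $K'$ independent of $t$. By concavity, $\Phi_{t+1}^{2/3}\le\Phi_t^{2/3}+\frac23K'$. Hence $\mathbb E\|\lambda^T\|=O(\sqrt T)$, and the claim follows from $\gamma D(0,T)\le\lambda^T$.

*Item 3.* Let $\beta=\sqrt N-1$. In Lemma 4, let $A=[N]$ with probability $\beta/(\beta+N)$, and let $A$ be each singleton with probability $1/(\beta+N)$. In units of $1/(\beta+N)$, we have $f(k)=\beta+k$ for $k\ge1$. Thus $r=(\sqrt N,1,\dots,1)\in\Lambda$, and anonymity gives $U_i(S)\le1+\beta/|S|$ for $i\in S$.

Suppose that $\bar U(\kappa)\ge\rho r$ with $\rho>2/\sqrt N$. Let $Z=|S\setminus\{1\}|$ and $m=\mathbb EZ$. Summing over users $2,\dots,N$ gives $\rho(N-1)\le m+\beta$. Since $N-1=\beta(\sqrt N+1)$, this forces $m>\beta$. By independence,

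$$\mathbb E\frac1{1+Z}=\int_0^1\prod_{j\ge2}(1-\kappa_js)\,ds\le\int_0^\infty e^{-ms}ds=\frac1m.$$

User 1 therefore receives at most $1+\beta/m<2<\rho\sqrt N$, a contradiction. $\blacksquare$

### F. Proof of Theorem 6

*Converse.* We use (9) and $C_N=(1+o(1))Lx$. If $L\le\sqrt{\ln N}$, then $\tanh x\to1$, and the first term of the minimum gives the claim. Otherwise $L\tanh x\ge\tanh(1)\min\{L,Lx\}\to\infty$, and the second term gives it.

*Achievability.* Let $N\ge3$ and $\chi=(\ln N+4\ln\ln N)/(4L)$. To each nonzero label vector $\ell$, assign the unit codeword proportional to $(e^{-2\chi\ell_i}\mathbf 1\{\ell_i>0\})_i$. The exactly trained policy is anonymous, because the maximizer of (3) is unique.

Take $y\ge0$ with $\max_iy_i=1$. Draw $\zeta$ uniformly from $[0,1]$, and round each positive $y_i$ down to the grid $\{e^{-2\chi(\ell-\zeta)}:\ell=1,2,\dots\}$. The rounded value is $y_ie^{-\delta_i}$, with $\delta_i$ uniform on $[0,2\chi]$. Replace it by zero if its grid index exceeds $L$. This lowers it by at most $e^{-2\chi L}=1/(\sqrt N\ln^2N)$.

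The resulting vector $w$ is nonzero and proportional to a codeword. With $m_1=(1-e^{-2\chi})/(2\chi)$ and $m_2=(1-e^{-4\chi})/(4\chi)$, and using $\|y\|_1\le\sqrt N\|y\|^2$, we obtain

$$\mathbb E\langle y,w\rangle\ge\Big(m_1-\frac1{\ln^2N}\Big)\|y\|^2,\qquad\mathbb E\|w\|^2\le m_2\|y\|^2 .$$

Moreover, $1/m_1\le1+2\chi=O(\ln N)$ uniformly in $L$, and $m_1^2/m_2=\tanh(\chi)/\chi$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{\langle y,w\rangle^2}{\|w\|^2}\ge\frac{(\mathbb E\langle y,w\rangle)^2}{\mathbb E\|w\|^2}\ge\Big(1-O\Big(\frac1{\ln N}\Big)\Big)\frac{\tanh\chi}\chi\,\|y\|^2 .$$

Since $x\le\chi=(1+o(1))x$, it follows that $\Gamma(V)\ge(1-o(1))\tanh(x)/x$. Theorem 1 completes the proof. $\blacksquare$
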